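# How the square root of the covariance matrix limits hybrid Markov chain Monte Carlo for the spatial Poisson-log normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid Markov chain Monte Carlo algorithms for spatial generalized linear mixed models write the random effects as a square root of their covariance matrix times white noise. We show that the choice of root can decide the order of the number of scans needed to decorrelate the correlation scale parameter. We consider the Poisson-log normal model on a large square grid with small spacing $h$, with mean counts proportional to $h^2$, compactly supported priors, a regular spectral density, and data drawn from the model. With the root given by the fast Fourier transform (FFT) on a sufficiently large extended grid, the two-block Gibbs sampler needs a bounded number of scans. With the Cholesky root in row-by-row order, and a spectral density decaying like $\exp(-\omega^\kappa)$, the number is of order $1$, $\log^2(1/h)$ or $h^{2-2\kappa}$ according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. No update of the random effects, of Langevin type or otherwise, improves these orders. The threshold is Krein's condition from prediction theory. For the Gaussian correlation function we give grids with $n$ sites where the Gibbs sampler needs order $\sqrt n$ scans with the Cholesky root and $O(1)$ scans with the FFT root.

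*Keywords:* Cholesky factorization; circulant embedding; hybrid algorithm; Krein's condition; mixing time; non-centred parameterization; Poisson-log normal model; spectral factorization.

## 1 Introduction

In Bayesian analysis of a spatial generalized linear mixed model it is common to write the Gaussian random effects as $\Sigma^{1/2}\Gamma$, where $\Gamma$ is standard normal, and to update $\Gamma$ and the model parameters in turn. Christensen *et al.* (2000) proposed such a hybrid algorithm with Langevin-Hastings updates of $\Gamma$. They described two choices of $\Sigma^{1/2}$, the Cholesky factor and a root computed by the FFT, and compared them by computing time: 146 against 161 seconds per 1000 scans for their weed count data. They also asked for further development of the algorithm, because Langevin updates need not cure slow mixing of the model parameters.

The two roots give the same posterior, but they give different Markov chains. When the correlation scale $\alpha$ changes with $\Gamma$ held fixed, the root determines how the random effects move. We use this to find how far the hybrid algorithm can be improved by better updates. We work with the Poisson-log normal model on a fine square grid with spacing $h$, with mean counts proportional to $h^2$, compactly supported priors, a regular spectral density, and data from the model. There are four main points:

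(I) Suppose that the rows of the root move at speed $v$ as functions of $\log\alpha$. Under two non-degeneracy conditions, a hybrid algorithm with Gaussian random walk or exact updates of $\log\alpha$ needs at least order $v^2$ scans, however the other variables are updated. The two-block Gibbs sampler attains this order.

(II) The FFT root has bounded speed when the extended grid is large enough. If the other variables are updated exactly, a bounded number of updates of $\alpha$ then suffices, uniformly in the spacing and in the size of the region.

(III) For the Cholesky root in row-by-row order on a sufficiently large region, we determine the order of the speed as $h\to0$. Within our class of spectral densities $f$, it is bounded if and only if $\int_1^\infty\omega^{-2}\log(1/f(\omega))\,d\omega<\infty$.

(IV) For the Gaussian correlation function on $n=h^{-4}$ sites, these hybrid algorithms need at least order $n^{1/2}$ scans with that Cholesky root. So the $n^{1/3}$ scaling of Langevin algorithms (Roberts and Rosenthal, 1998) does not carry over to the hybrid algorithm.

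Section 2 specifies the model and the algorithms and reviews earlier work. Section 3 concerns point (I), Section 4 points (II) and (III), and Section 5 the example in (IV). Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 The model and the hybrid algorithms

Sections 2.1 and 2.2 give our assumptions, Section 2.3 defines the algorithms and the measure of mixing, and Section 2.4 surveys related results.

### 2.1 Setup

The sites are $x_i=hi$, $i\in\{0,\dots,m-1\}^2$, listed in lexicographic (row-by-row) order. There are $n=m^2$ sites, and the region has side length $L=mh$. Let $\theta=\log\alpha$, and let $R=R(\theta)$ be the matrix with entries $\rho(\|x_i-x_j\|/\alpha)$, where $\rho$ is a known correlation function. Given $Z\sim N(0,R)$, the counts $Y_i$ are independent and Poisson distributed with means

$$\mu_i=h^2\exp(\beta+\sigma Z_i).$$

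The factor $h^2$ is the area of a cell, so this is the usual discretization of a log Gaussian Cox process (Møller *et al.*, 1998).

The prior for $\theta$ is uniform on $\Theta=[a_1;a_2]$, where $a_1<a_2$. Independently, $(\beta,\sigma)$ has any prior supported by a fixed compact rectangle in $\mathbb R\times\,]0;\infty[$. Known values of $\beta$ and $\sigma$ are allowed.

A *root* is a continuously differentiable family of $n\times d$ matrices $Q(\theta)$ with $QQ^{\mathrm T}=R$. We write $Z=Q(\theta)\Gamma$ with $\Gamma\sim N(0,I_d)$, and we set $\zeta=(\Gamma,\beta,\sigma)$. A priori, $\zeta$ and $\theta$ are independent. Posterior densities are denoted by $\pi$.

A dot denotes differentiation with respect to $\theta$. For a matrix $A$ with $n$ rows, $\|A\|$ is the operator norm, and $|A|=(\operatorname{tr}(AA^*)/n)^{1/2}$ is the root mean square length of the rows.

### 2.2 Correlation functions

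Throughout the paper we make the following assumptions. The function $\rho$ is continuously differentiable on $]0;\infty[$, and $|\rho(x)|+x|\rho'(x)|\le C(1+x)^{-b_0}$ for some $b_0>2$. Moreover

$$\rho(\|x\|)=\int_{\mathbb R^2}e^{\mathrm ix\cdot\xi}f(\|\xi\|)\,d\xi,$$

where $f$ is positive, non-increasing and continuously differentiable on $[0;\infty[$. Finally, the function $\ell(\omega)=-\omega f'(\omega)/f(\omega)$ satisfies one of two conditions, which define the *index* $\kappa$:

- $\kappa=0$: $\ell$ is bounded and $\liminf_{\omega\to\infty}\ell(\omega)>2$.
- $\kappa>0$: $\ell(\omega)\ge c\,\omega^\kappa$ for large $\omega$, and $\ell$ is differentiable with $|\ell'(\omega)|\le C(1+\omega)^{\kappa-1}$ for $\omega>0$.

The Matérn functions, including the exponential, have index $0$. So does $\exp(-x^\delta)$ for $0<\delta<2$. Indeed, the isotropic $\delta$-stable density $f_k$ in $\mathbb R^k$ is asymptotic to a positive multiple of $\omega^{-k-\delta}$ (Blumenthal and Getoor, 1960), and $f_2'=-2\pi\omega f_4$, so that $\ell\to2+\delta$.

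The Cauchy function $(1+x^2)^{-3/2}$ has $\ell(\omega)=\omega$ and index $1$. The Gaussian function $\exp(-x^2)$ has $\ell(\omega)=\omega^2/2$ and index $2$. Any index $\kappa>0$ is obtained with $f(\omega)\propto\exp(-(1+\omega^2)^{\kappa/2})$.

### 2.3 Hybrid algorithms

By a *hybrid algorithm* we mean a Markov chain in which each scan has two steps.

1. Update $\zeta$ by any kernel which preserves $\pi(\zeta|\theta,y)$.
2. Update $\theta$ by a kernel which is reversible with respect to $\pi(\theta|\zeta,y)$ and positive semi-definite as an operator.

Both kernels may be tuned to the data. Step 2 can be an exact draw, or a Gaussian random walk Metropolis update with any proposal variance (Baxendale, 2005, Lemma 3.1). The scan of Christensen *et al.* (2000), which updates $\Gamma$, $\beta$, $\sigma$ and $\log\alpha$ in turn, is therefore of this form.

The *Gibbs sampler* uses exact draws in both steps. The *Gibbs/RW sampler* uses an exact draw in step 1 and one Gaussian random walk Metropolis update, with proposal variance $L^{-2}$, in step 2.

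Let $Y$ be drawn from the model, including the prior. Start the chain in the posterior given $Y$, and let $\theta_t$ be the value of $\theta$ after $t$ scans. For $0<\varepsilon<1$ define

$$D(t)=\mathrm E\,\big\|P(\theta_t\in\cdot\,|\theta_0,Y)-P(\theta\in\cdot\,|Y)\big\|_{\mathrm{TV}},\qquad T(\varepsilon)=\inf\{t:D(t)\le\varepsilon\}.$$

Thus $T(\varepsilon)$ is the number of scans needed, after burn-in, to obtain a nearly independent value of $\alpha$. A lower bound on $D(t)$ also bounds from below the mean distance of the whole chain from equilibrium, given its initial state.

We fix $\varepsilon$ and assume throughout that $h\le h_0$ and $L\ge L_0$. Here $h_0\le1/e$ is sufficiently small and $L_0\ge1$ is sufficiently large, depending only on $\rho$ and the supports of the priors. Positive constants $c,C$ may depend on $\rho$, these supports and $\varepsilon$, but not on the grid or the algorithm. We write $a\asymp a'$ when $ca'\le a\le Ca'$.

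### 2.4 Earlier work

The rate of a two-block Gibbs sampler is governed by the dependence between the blocks (Liu *et al.*, 1994), and it can be changed by reparameterization. See Papaspiliopoulos *et al.* (2007) for a general account, Christensen *et al.* (2006) for spatial models, and Meng and van Dyk (1998) for Cholesky rescalings in EM algorithms. In work on latent Gaussian processes the root itself is commonly left to the user, with the Cholesky factor as the convenient default (Murray and Adams, 2010).

Agapiou *et al.* (2014) study mesh refinement for a prior variance parameter in linear Gaussian models. They show that the centred sampler deteriorates, and they give numerical evidence that the non-centred sampler does not. We find that for the correlation scale, robustness of the non-centred sampler depends on the root.

Ascolani and Zanella (2024) and Ascolani *et al.* (2024) prove bounded mixing times under random data for hierarchical models with conditionally independent groups; see also Kamatani (2014). We adopt their average-case viewpoint, but correlated random effects are outside their hierarchical framework. We know of no earlier result which determines the order of the mixing time of $\alpha$ for either root, or which separates the two.

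## 3 Mixing and the speed of the root

We call $|\dot Q(\theta)|$ the *speed* of the root. The following proposition is proved in the Appendix.

**Proposition 1.** *Let $Q$ be a root and let $v\ge1$. Consider the following conditions, required for all $\theta,\theta'\in\Theta$:*

1. $|\dot Q(\theta)|\le C_1v$,
2. $v\le L$ *and* $|Q(\theta)-Q(\theta')|\ge c_1\min\{v|\theta-\theta'|,(v/L)^{1/2}\}$,
3. $n|Q(\theta)-Q(\theta')|^2\ge40\,\|Q(\theta)-Q(\theta')\|^2$.

*With constants which may also depend on $c_1$ and $C_1$, the following hold.*

*(a) Under condition 1, the Gibbs sampler has $T(\varepsilon)\le Cv^2$.*

*(b) Under conditions 1–3, every hybrid algorithm has $T(\varepsilon)\ge cv^2$.*

*(c) If every row of $\dot Q(\theta)$ has length at most $C_1$ for all $\theta$, the Gibbs/RW sampler has $T(\varepsilon)\le C$.*

Conditions 1 and 2 say that the root moves at speed of order $v$ and does not return close to an earlier position. Condition 3 says that the movement is spread over at least 40 directions. The number 40 is only a convenient choice.

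The reason for the order $v^2$ is simple. The marginal posterior of $\theta$ has width of order $1/L$, whatever the root. Given $\zeta$, the width is of order $1/(Lv)$. The chain must cover the first distance by diffusive steps of the second size.

## 4 The FFT root and the Cholesky root

### 4.1 The FFT root

Embed the grid in an $M\times M$ torus with spacing $h$, where $M\ge2m$ is even, and evaluate the correlation function at the distances on the torus (Wood and Chan, 1994). If the resulting block circulant matrix is positive definite, the *FFT root* consists of the $n$ rows of its symmetric square root which belong to the original sites.

**Theorem 1.** *There is a number $M_0(h)$ such that for $M\ge\max\{2m,M_0(h)\}$ the FFT root exists, and both the Gibbs sampler and the Gibbs/RW sampler have $T(\varepsilon)\le C$. For the Gaussian correlation function one may take $M_0(h)=Ch^{-2}$. The bound for the Gibbs sampler also holds for the symmetric root $R^{1/2}$.*

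The last statement shows that the good behaviour does not come from the auxiliary variables on the extended grid. For positive definiteness alone, the size $Ch^{-2}$ in the Gaussian case is known from Graham *et al.* (2018).

### 4.2 The Cholesky root

The *Cholesky root* is the lower triangular root with positive diagonal, for the ordering in Section 2.1. Set

$$v_\kappa(h)=\begin{cases}1,&0\le\kappa<1,\\ \log(1/h),&\kappa=1,\\ h^{1-\kappa},&\kappa>1.\end{cases}$$

**Theorem 2.** *Let $\rho$ have index $\kappa$ and use the Cholesky root. For each $h\le h_0$ there is a number $m_0(h)$ such that, for $m\ge m_0(h)$, every hybrid algorithm has*

$$T(\varepsilon)\ge c\,v_\kappa(h)^2,$$

*and the Gibbs sampler has $T(\varepsilon)\le C\,v_\kappa(h)^2$. The constants do not depend on $h$ or $m$.*

For large $\omega$, $\log(1/f(\omega))$ is of order $\log\omega$ if $\kappa=0$ and of order $\omega^\kappa$ otherwise. Hence $v_\kappa(h)$ stays bounded as $h\to0$ exactly when

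$$\int_1^\infty\frac{\log(1/f(\omega))}{\omega^2}\,d\omega<\infty.$$

For a stationary process on the line, this is the condition of Krein (1945) under which the past does not determine the future.

The connection arises because the Cholesky root represents the field as a one-sided moving average. The transfer function of this moving average has modulus $\sqrt F$, where $F$ is the spectral density on the lattice, and its phase is a Hilbert transform of $\log\sqrt F$. High frequencies carry almost no variance, but through the Hilbert transform they rotate the phase at the low frequencies when $\alpha$ changes. The FFT root has the same modulus and zero phase.

## 5 Example: the Gaussian correlation function

Theorem 2 does not say how large the grid must be. For the Gaussian correlation function we have an explicit size.

**Theorem 3.** *For $\rho(x)=\exp(-x^2)$, Theorem 2 holds with $m_0(h)=h^{-2}$. In particular, let $h=m^{-1/2}$ with $m$ large. With the Cholesky root every hybrid algorithm has*

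$$T(\varepsilon)\ge c\sqrt n,$$

*and the Gibbs sampler attains this order. With the FFT root on a suitable extended grid of $O(n)$ sites, the Gibbs and Gibbs/RW samplers have $T(\varepsilon)\le C$.*

The proof gives a concrete picture. A typical row of the Cholesky factor is a bump of width about $\alpha$, placed at a distance of order $\alpha^2/h$ behind the site to which the row belongs. Changing $\log\alpha$ by an amount of order $h$ moves the bump by its own width. With $\Gamma$ fixed, a proposal for $\alpha$ therefore shifts the field away from the observed counts.

## 6 Discussion

### 6.1 Algorithms

For the exponential correlation function used for the weed counts, Theorems 1 and 2 show that the Gibbs sampler has bounded mixing time with either root on large fine grids. This supports choosing the root by computing time. For the Cauchy and Gaussian functions, the Cholesky root sets a limit which no improvement of the updates of $\Gamma$, $\beta$ and $\sigma$ can pass. This includes the local linearization proposals discussed by Christensen *et al.* (2000). Changing the root removes the limit.

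### 6.2 Scope

The upper bounds assume exact updates of $\zeta$. For the Gibbs/RW sampler they count factorizations of the covariance matrix, one per scan. They do not count the Langevin steps needed to imitate an exact update.

We have treated an intercept-only model with compactly supported priors, and only the row-by-row ordering. The results concern the exact Cholesky factor. For smooth correlation functions $R$ is very ill-conditioned, and in practice a small nugget is often added. The theorems do not cover that modification.

## Appendix: proofs

### A.1 Spectral bounds and the FFT root

Let $\mathbb T=[-\pi/h;\pi/h]^2$, $\langle\xi\rangle=1+\|\xi\|$, $f_\theta(\xi)=\alpha^2f(\alpha\|\xi\|)$, and $\xi^k=\xi+2\pi k/h$ for $k\in\mathbb Z^2$. Set

$$F(\xi)=\sum_kf_\theta(\xi^k),\qquad U(\xi)=\frac1{F(\xi)}\sum_kf_\theta(\xi^k)\big(1+\ell(\alpha\|\xi^k\|)\big).\tag{1}$$

Then $R_{ij}=\int_{\mathbb T}e^{\mathrm i(x_i-x_j)\cdot\xi}F(\xi)\,d\xi$, and $u:=\dot F/F=3-U$.

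If $\kappa=0$, fix $b$ with $2<b<\liminf\ell$. Otherwise let $b=2\kappa+5$. Since $\ell\ge0$, and $\ell\ge b$ eventually,

$$f(\omega')\le Cf(\omega)\Big(\frac{1+\omega}{1+\omega'}\Big)^b,\qquad0\le\omega\le\omega'.$$

For $\xi\in\mathbb T$ we have $\|\xi^k\|\ge\|\xi\|$ and $\langle\xi^k\rangle\ge c(1+\|k\|)\langle\xi\rangle$. Also $1+\ell(\omega)\asymp(1+\omega)^\kappa$. Summing over $k$ gives

$$f_\theta(\xi)\le F(\xi)\le C\langle\xi\rangle^{-b},\qquad U(\xi)\asymp\langle\xi\rangle^\kappa,\qquad\xi\in\mathbb T.\tag{2}$$

For fixed $h$ the series converge uniformly, so $F$ and $U$ are continuous in $(\theta,\xi)$. They are even in each coordinate of $\xi$.

The eigenvalues of the circulant matrix are $(2\pi/h)^2F_M(\xi)$. Here $F_M$ is the partial Fourier sum of $F$ over $\{-M/2+1,\dots,M/2\}^2$, and $\xi$ runs through $M^2$ points of $\mathbb T$ with spacing $2\pi/(Mh)$. The Fourier series of $F$ and $\dot F$ converge absolutely, uniformly in $\theta$. So there is an $M_0(h)$ such that

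$$|F_M-F|+|\dot F_M-\dot F|\le F/2\qquad\text{for }M\ge M_0(h).$$

In the Gaussian case the left side is at most $C\exp(-cM^2h^2)$ and $F\ge\exp(-C/h^2)$, so $M_0(h)=Ch^{-2}$ suffices.

For such $M$ the FFT root exists. By Parseval's identity and (2), each row of $\dot Q$ has squared length

$$\Big(\frac{2\pi}{Mh}\Big)^2\sum_\xi\frac{\dot F_M(\xi)^2}{4F_M(\xi)}\le\frac C{(Mh)^2}\sum_\xi\langle\xi\rangle^{2\kappa-b}\le C.\tag{3}$$

### A.2 The marginal posterior of $\theta$

Let $p(y|\theta,\zeta)$ be the Poisson likelihood and let

$$s(\theta)=\frac{\partial}{\partial\theta}\log p(Y|\theta,\zeta)=\sigma\sum_i\big(Y_i-\mu_i(\theta)\big)\dot Z_i(\theta).$$

For any root, the Cauchy–Schwarz inequality gives

$$\mathrm E[s(\theta)^2|\theta]=\sum_i\mathrm E[\sigma^2\mu_i\dot Z_i^2|\theta]\le CL^2|\dot Q(\theta)|^2.\tag{4}$$

For fixed $y$ and a fixed root, $|\partial p/\partial\theta|$ is bounded by a multiple of $\|\Gamma\|$. This justifies the differentiations under integral signs below. The joint law of $(\theta,Y)$ does not depend on the root.

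**Lemma 1.** *(i) There is an estimator $\hat\theta(Y)\in\Theta$ with $\mathrm E(\hat\theta-\theta)^2\le C/L^2$.*

*(ii) Every root satisfies $|Q(\theta)-Q(\theta')|\ge c|\theta-\theta'|$.*

*(iii) $\mathrm E\sup_\theta\pi(\theta|Y)\le CL$.*

*Proof.* We use the second moments on which the covariance estimate of Christensen *et al.* (2000) is based. Let $\vartheta=(\beta,\sigma,\theta)$, which ranges over a compact box. For distinct sites at distance $x$,

$$h^{-4}\mathrm E_\vartheta[Y_iY_j]=g_\vartheta(x):=\exp\big(2\beta+\sigma^2+\sigma^2\rho(x/\alpha)\big).$$

The limits of $g_\vartheta$ at $0$ and $\infty$ determine $\beta$ and $\sigma$, and $g_\vartheta$ then determines $\alpha$. Furthermore, no directional derivative of $g_\vartheta$ with respect to $\vartheta$ vanishes for all $x>0$. This is because $1$, $\rho(x)$ and $x\rho'(x)$ are linearly independent: the last two vanish at infinity, and $\rho$ is not a power function.

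On the compact set of $(\vartheta,\vartheta',a)$ with $\|a\|=1$ and $\vartheta'-\vartheta=\|\vartheta'-\vartheta\|a$, consider

$$\int_0^1a\cdot\nabla g_{\vartheta+t(\vartheta'-\vartheta)}(x)\,dt.$$

This is continuous in all arguments, and for each $(\vartheta,\vartheta',a)$ it is non-zero at some $x>0$. By compactness there are finitely many compact intervals in $]0;\infty[$, of positive length, with the following property:

$$\text{for }\vartheta\ne\vartheta',\quad|g_\vartheta-g_{\vartheta'}|\ge c\|\vartheta-\vartheta'\|\ \text{ throughout one of the intervals.}\tag{5}$$

By continuity the difference has constant sign on that interval.

For each of these intervals $I$, the number of pairs of sites with distance in $I$ is of order $nh^{-2}=L^2h^{-4}$. Let $\hat g_I$ be the average of $h^{-4}Y_iY_j$ over those pairs. Consider two of the pairs, $\{i,j\}$ and $\{k,l\}$. The absolute covariance of $Y_iY_j$ and $Y_kY_l$ is at most

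- $Ch^8(1+\|x_i-x_k\|)^{-b_0}$ if the four sites are distinct;
- $Ch^6$ if one site is shared, which happens in $O(nh^{-4})$ cases;
- $Ch^4$ if the pairs coincide, which happens in $O(nh^{-2})$ cases.

Each class contributes at most $Cnh^2=CL^2$ to the variance of $\sum Y_iY_j$. Hence $\operatorname{Var}_\vartheta\hat g_I\le C/L^2$. By (5), a minimizer of $\max_I|\hat g_I-\mathrm E_\vartheta\hat g_I|$ over the box has mean squared error at most $C/L^2$. This proves (i).

Write $Q'=Q(\theta')$ and $R'=R(\theta')$. Applying (5) with $\beta$ and $\sigma$ fixed gives $|R-R'|\ge ch^{-1}|\theta-\theta'|$. On the other hand,

$$R-R'=(Q-Q')Q^{\mathrm T}+Q'(Q-Q')^{\mathrm T},$$

and $\|Q\|^2=\|R\|\le Ch^{-2}$ by summing along rows. This proves (ii).

Finally, $\sup_\theta\pi(\theta|y)\le C+\int|\partial_\theta\pi(\theta|y)|\,d\theta\le C+\mathrm E[\,|s(\theta)|\mid y]$. Using an FFT root, (iii) follows from (3) and (4). $\square$

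For $K\ge1$ let $W(y)=\{\theta\in\Theta:|\theta-\hat\theta(y)|\le K/L\}$. Take a root for which the rows of $\dot Q$ have length at most $C_1$; by (3) such roots exist. Set

$$X=\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le2K/L}\Big|\log\frac{p(Y|\theta',\zeta)}{p(Y|\theta,\zeta)}\Big|.$$

Let $\mathcal G(y)$ be the set of $\theta\in W(y)$ such that $\pi(\theta|y)\ge L/K^2$ and $P(X\le K^3|\theta,y)\ge1/2$. Constants $c_K,C_K$ may depend on $K$.

**Lemma 2.** *We have $P(\theta\notin\mathcal G(Y))\le C/K$. If $\mathcal G(y)$ is non-empty, then $\pi(\cdot|y)\ge c_KL$ on $W(y)$.*

*Proof.* Split $Y_i-\mu_i(\theta')$ into $Y_i-\mu_i(\theta)$ and $\mu_i(\theta)-\mu_i(\theta')$. The first terms are centred and independent given $(\theta,\zeta)$. The second have $L^2$ norm at most $Ch^2|\theta-\theta'|$. Thus

$$\mathrm E[\,|s(\theta')|\mid\theta]\le CL+CL^2|\theta-\theta'|.$$

Integrating over $\theta'$ gives $\mathrm EX\le CK^2$.

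By Markov's inequality, the last requirement in the definition of $\mathcal G$ fails with probability at most $C/K$. Lemma 1(i) gives $P(\theta\notin W)\le C/K^2$. The event that $\theta\in W$ and $\pi(\theta|Y)<L/K^2$ has probability at most $2/K$. This proves the first claim.

For $\theta\in\mathcal G(y)$ and $\theta'\in W(y)$,

$$\frac{\pi(\theta'|y)}{\pi(\theta|y)}=\mathrm E\Big[\frac{p(y|\theta',\zeta)}{p(y|\theta,\zeta)}\,\Big|\,\theta,y\Big]\ge\tfrac12e^{-K^3},$$

which proves the second. $\square$

### A.3 Proofs of Proposition 1 and Theorem 1

*Part (a).* Define $\mathcal G$ by means of an FFT root. The conclusions of Lemma 2 concern only $(\theta,Y)$, so they can be used with the given root.

Fix $y$. For bounded $\varphi$ let $\psi(\zeta)=\mathrm E[\varphi(\theta)|\zeta,y]$. The transition operator of the chain $\theta_t$ is $P\varphi(\theta)=\mathrm E[\psi(\zeta)|\theta,y]$. It is self-adjoint, $0\le P\le I$, and

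$$\langle\varphi,(I-P)\varphi\rangle=\mathrm E[(\varphi(\theta)-\psi(\zeta))^2|y].$$

Differentiation gives $(P\varphi)'(\theta)=\operatorname{Cov}(\psi(\zeta),s(\theta)|\theta,y)$. With $J(y)=\mathrm E[s(\theta)^2|y]$, the Cauchy–Schwarz inequality yields

$$\int|(P\varphi)'(\theta)|\,\pi(\theta|y)\,d\theta\le J(y)^{1/2}\langle\varphi,(I-P)\varphi\rangle^{1/2}.$$

Take $\varphi=P^{t-1}1_A$ for a Borel set $A$ and $t\ge1$. Since $x^{2t-2}(1-x)\le1/t$ on $[0;1]$, the last inner product is at most $1/t$. If $\mathcal G(y)$ is non-empty, Lemma 2 shows that the oscillation of $P^t1_A$ on $W(y)$ is at most $C_KL^{-1}(J(y)/t)^{1/2}$.

The posterior mean of $P^t1_A$ is $\pi(A|y)$. So for $\theta\in\mathcal G(y)$,

$$\|P^t(\theta,\cdot)-\pi(\cdot|y)\|_{\mathrm{TV}}\le C_KL^{-1}(J(y)/t)^{1/2}+\pi(W(y)^c|y).$$

By (4) and condition 1, $\mathrm EJ(Y)\le CL^2v^2$. Hence $D(t)\le C/K+C_Kv/\sqrt t$. Choosing first $K$ and then $t$ proves (a).

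*Part (c).* Define $\mathcal G$ by means of the given root. From $\theta\in\mathcal G(y)$, the new $\zeta$ satisfies $X\le K^3$ with probability at least $1/2$. Every proposal in $W(y)$ is then accepted with probability at least $e^{-K^3}$. The proposal density is at least $c_KL$ on $W(y)$, which has length at least $1/L$. So on $\mathcal G(y)$ the transition kernel of $\theta_t$ dominates $c_K$ times the uniform distribution on $W(y)$.

Start two copies of the chain independently in equilibrium, and couple them with probability $c_K$ whenever both are in $\mathcal G(y)$. By Markov's inequality, both are in $\mathcal G(y)$ at half or more of the times $0,\dots,t-1$, except with probability $4\pi(\mathcal G(y)^c|y)$. The second copy is independent of $\theta_0$ given $y$. Therefore $D(t)\le(1-c_K)^{t/2}+C/K$, which proves (c).

*Part (b).* We first bound the overlap of two likelihoods. For $\theta\ne\theta'$ let

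$$A(\theta,\theta')=\mathrm E\sum_y\sqrt{p(y|\theta,\zeta)p(y|\theta',\zeta)}=\mathrm Ee^{-\Lambda/2},\qquad\Lambda=\sum_i\Big(\sqrt{\mu_i(\theta)}-\sqrt{\mu_i(\theta')}\Big)^2,$$

where the expectation is over the prior of $\zeta$. Put $z=(Q-Q')\Gamma$, $\bar Z=(Q+Q')\Gamma/2$, and $N=\mathrm E\|z\|^2=n|Q-Q'|^2$. By $|\sinh x|\ge|x|$ and the Cauchy–Schwarz inequality,

$$\Lambda\ge ch^2\sum_ie^{\sigma\bar Z_i}z_i^2\ge\frac{ch^2\|z\|^4}{\sum_ie^{-\sigma\bar Z_i}z_i^2}.$$

By the inequalities of Minkowski and Hölder, the denominator has $L^8$ norm at most $CN$.

The variable $\|z\|^2/N$ is a convex combination of independent $\chi_1^2$ variables, with weights at most $1/40$ by condition 3. By concavity of the logarithm, its Laplace transform at $x\ge0$ is at most $(1+x/20)^{-20}$. Integrating against $x^{15}\,dx$ gives $\mathrm E\|z\|^{-32}\le CN^{-16}$. Consequently

$$A(\theta,\theta')\le C\,\mathrm E\Lambda^{-4}\le C(h^2N)^{-4}=C(L|Q-Q'|)^{-8}.$$

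Also $A\le1$. With $\Delta=\theta'-\theta$, condition 2 now gives

$$A(\theta,\theta')^{1/2}\le Ca(\Delta),\qquad a(\Delta)=\min\{1,(Lv|\Delta|)^{-4}\}+(Lv)^{-2}.\tag{6}$$

Next we bound the conditional spread of $\theta$. Let $q(\cdot)=\pi(\cdot|\zeta,Y)$, and let $\theta^*$ be a conditionally independent copy of $\theta$ given $(\zeta,Y)$. The density of $(\theta,\theta^*)$ at a point $(\theta,\theta')$ is $\mathrm E[q(\theta)q(\theta')]$. Moreover $\mathrm E[(q(\theta)q(\theta'))^{1/2}]=A(\theta,\theta')/(a_2-a_1)$. By the Cauchy–Schwarz inequality and (6),

$$\mathrm E[q(\theta)q(\theta')]\le Ca(\Delta)\big(\mathrm Eq(\theta)^3+\mathrm Eq(\theta')^3\big)^{1/2}.$$

As in Lemma 1(iii), $\sup q\le C+\mathrm E[\,|s(\theta)|\mid\zeta,Y]$. So (4) and condition 1 give $\mathrm E\int q^3\le\mathrm E\sup q^2\le CL^2v^2$. It follows that $\theta^*-\theta$ has density at most $CLv\,a(\Delta)$ on a bounded interval. Since $v\le L$,

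$$\mathrm E\min\{1,L^2(\theta^*-\theta)^2\}\le CLv\big(L^2(Lv)^{-3}+(Lv)^{-2}\big)\le Cv^{-2}.\tag{7}$$

It remains to pass from one scan to $t$ scans. Fix $y$, and let $P_1$ and $P_2$ be the operators of steps 1 and 2 on $L^2$ of the joint posterior. Let $\varphi$ be a function of $\theta$ alone, and set $g_t=\varphi-(P_1P_2)^t\varphi$. As $P_1\varphi=\varphi$,

$$g_{t+1}=P_1\big((I-P_2)\varphi+P_2g_t\big).$$

For any $g$,

$$\|(I-P_2)\varphi+P_2g\|^2\le\langle\varphi,(I-P_2)\varphi\rangle+\langle g,P_2g\rangle,$$

because the difference between the two sides is $\langle\varphi-g,P_2(I-P_2)(\varphi-g)\rangle\ge0$. The operator $P_1$ is a contraction, while $P_2$ is positive semi-definite and fixes functions of $\zeta$. By induction,

$$\|g_t\|^2\le t\langle\varphi,(I-P_2)\varphi\rangle\le t\,\big\|\varphi-\mathrm E[\varphi|\zeta,y]\big\|^2=\tfrac t2\,\mathrm E\big[|\varphi(\theta^*)-\varphi(\theta)|^2\,\big|\,y\big].$$

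Take $\varphi(\theta)=e^{\mathrm ixL\theta}$ with $0\le x\le K$, where $K\ge1$. By (7),

$$\mathrm E\big[1-\cos(xL(\theta_t-\theta_0))\big]=\mathrm E\operatorname{Re}\langle\varphi,g_t\rangle\le\mathrm E\|g_t\|\le CK\sqrt t/v.$$

Averaging over $x\in[0;K]$ gives $P(|\theta_t-\theta_0|\ge2/(KL))\le CK\sqrt t/v$. By Lemma 1(iii), an independent posterior draw falls within $2/(KL)$ of $\theta_0$ with probability at most $C/K$. Hence

$$D(t)\ge1-C/K-CK\sqrt t/v.$$

For a large fixed $K$, this exceeds $\varepsilon$ for all $t\le cv^2$. This proves (b). $\square$

*Proof of Theorem 1.* The claims about the FFT root follow from Section A.1 and parts (a) and (c) with $v=1$.

For the symmetric root we use the inequality of Araki and Yamagami (1981). It states that $|(AA^{\mathrm T})^{1/2}-(BB^{\mathrm T})^{1/2}|\le\sqrt2\,|A-B|$ for real matrices $A,B$ of the same size. Applied to an FFT root at two values of $\theta$, it shows that $R^{1/2}$ has bounded speed. So part (a) applies. $\square$

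### A.4 Proof of Theorem 2

We first find the limiting speed for fixed $h$ and then estimate it as $h\to0$. The first step combines the half-plane factorization of Helson and Lowdenslager (1958) with asymptotic equivalence of Toeplitz matrices (Gray, 2006).

Give $\mathbb T$ the uniform probability measure, with $L^2$ norm $\|\cdot\|_2$. For $g\in L^2$, let $\hat g(k)$ be the mean of $g(\xi)e^{\mathrm ihk\cdot\xi}$, and let $\mathcal T(g)$ be the $n\times n$ matrix with entries $\hat g(i-j)$. Then $R=\mathcal T(F^\circ)$, where $F^\circ=(2\pi/h)^2F$.

For a matrix, let $\Phi$ retain the part below the diagonal and half the diagonal. For a function, let $\Phi$ retain the Fourier coefficients with lexicographically positive index and half the constant term. Thus $\Phi\mathcal T(g)=\mathcal T(\Phi g)$. Define

$$G=\exp(\Phi\log F^\circ),\qquad V(\theta)^2=\|G\,\Phi u\|_2^2=\int_{\mathbb T}F\,|\Phi u|^2\,d\xi,$$

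where we have used $|G|^2=F^\circ$.

**Lemma 3.** *Fix $h$ and let $Q$ be the Cholesky root. If $m\to\infty$ and $\theta_m\to\theta$, then $|\dot Q(\theta_m)-\mathcal T(G\,\Phi u)|\to0$, where $G$ and $u$ are evaluated at $\theta$. In particular $|\dot Q(\theta_m)|\to V(\theta)$.*

*Proof.* Write $A\approx B$ if $|A-B|\to0$. We have $\|\mathcal T(g)\|\le\sup|g|$, $|\mathcal T(g)|\le\|g\|_2$, and $|\mathcal T(g)|\to\|g\|_2$. Also

$$\mathcal T(g_1)\mathcal T(g_2)\approx\mathcal T(g_1g_2)$$

for bounded $g_1$ and $g_2\in L^2$. Indeed, if $g_2$ is a trigonometric polynomial, the difference has $O(m)$ non-zero columns, each of bounded length. The general case follows by approximation.

The functions $G$ and $1/G$ are bounded, and their Fourier coefficients vanish at lexicographically negative indices. Their constant terms are $\gamma_0$ and $1/\gamma_0$, where $2\log\gamma_0$ is the mean of $\log F^\circ$. These facts follow from the exponential series when $\log F^\circ$ is replaced by its Fejér means, and they pass to the limit in $L^2$.

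Let $Q=Q(\theta_m)$. The operator norms of $Q$, $Q^{-1}$ and $\dot R$ are bounded in $m$. The functions $F$ and $\dot F$ at $\theta_m$ converge uniformly to their values at $\theta$.

The number $Q_{ii}^2$ is the error variance for linear prediction of $Z_i$ from the earlier sites. It is therefore at least $(1-o(1))\inf_g\|(1+g)G\|_2^2$, where $g$ ranges over trigonometric polynomials with positive indices. Each $(1+g)G$ has constant term $\gamma_0$. So $Q_{ii}\ge(1-o(1))\gamma_0$, uniformly in $i$.

The matrix $B=\mathcal T(1/G)Q$ is lower triangular, with diagonal entries at least $1-o(1)$. Moreover $BB^*=\mathcal T(1/G)R\,\mathcal T(1/\bar G)\approx I$, so $|B|\to1$. Thus

$$|B-I|^2=|B|^2-2n^{-1}\operatorname{tr}B+1\to0.$$

It follows that $Q^{-1}\approx\mathcal T(1/G)$ and $Q\approx\mathcal T(G)B\approx\mathcal T(G)$.

Now $Q^{-1}\dot Q$ is lower triangular, and adding its transpose gives $Q^{-1}\dot RQ^{-\mathrm T}$. This yields the standard formula for $\dot Q$ (see Murray, 2016), and

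$$\dot Q=Q\,\Phi(Q^{-1}\dot RQ^{-\mathrm T})\approx Q\,\mathcal T(\Phi u)\approx\mathcal T(G\,\Phi u).$$

The first equivalence holds because $\Phi$ does not increase $|\cdot|$. For the second, approximate $\Phi u$ in $L^2$ by bounded functions. $\square$

**Lemma 4.** *Uniformly in $\theta\in\Theta$ and $h\le h_0$, $V(\theta)\asymp v_\kappa(h)$.*

*Proof.* Write $v=v_\kappa(h)$. Note that $v\asymp\int_2^{\pi/h}\eta^{\kappa-2}d\eta$ and $h^{1-\kappa}\le v$.

Let $H$ be the Hilbert transform for functions of period $2\pi/h$, and let $H_1,H_2$ denote its action on the two coordinates. Let $\bar U(\xi_2)$ be the mean of $U$ over $\xi_1$. The lexicographic sign of $k$ is $\operatorname{sgn}k_1+1\{k_1=0\}\operatorname{sgn}k_2$, so

$$4|\Phi u|^2=u^2+(H_1U+H_2\bar U)^2.$$

Since $H_1U$ is odd in $\xi_1$ and $F$ is even,

$$4V^2=\int_{\mathbb T}Fu^2+\int_{\mathbb T}F(H_1U)^2+\int_{\mathbb T}F(H_2\bar U)^2.\tag{8}$$

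By (2) the first term is bounded.

Let $g$ be even and periodic, and let $\varrho\ge1$. Splitting $g$ at $|\eta|=2\varrho$ gives, for $|x|\le\min\{\varrho,\pi/h\}$,

$$Hg(x)=g_0(x)-\int_{2\varrho}^{\pi/h}g(\eta)\,\frac{h\sin(hx)}{\pi(\cos hx-\cos h\eta)}\,d\eta,\qquad\int g_0^2\le\int_{|\eta|\le2\varrho}g^2.\tag{9}$$

Here all integrals are within $[-\pi/h;\pi/h]$, and the integral in the formula for $Hg$ is absent if $2\varrho\ge\pi/h$. The bound on $g_0$ holds because $H$ is a contraction in $L^2$. Since $2|x|\le\eta\le\pi/h$, the kernel in (9) equals $x/\eta^2$ times a factor between two positive absolute constants.

*The second term of (8).* Apply (9) to $g=U(\cdot,\xi_2)$ with $|\xi_2|\le\varrho$. By (2), the integral of $(H_1U)^2$ over $\mathbb T\cap[-\varrho;\varrho]^2$ is at most $C\varrho^2$ if $\kappa=0$, and at most $C\varrho^{4+2\kappa}v^2$ if $\kappa>0$. Use $F\le C\langle\xi\rangle^{-b}$ and sum over the shells given by $\varrho=1,2,4,\dots$. This bounds the term by $Cv^2$.

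For a lower bound take $\varrho=1$. On $[1/2;1]\times[-1;1]$ we have $F\ge c$, the integral in (9) is at least $cv$, and $g_0$ has bounded $L^2$ norm. So $V\ge cv-C$. Lemmas 1(ii) and 3 give $V\ge c$. Together these imply $V\ge cv$, with a smaller constant.

*The third term of (8).* If $\kappa=0$, then $\bar U$ is bounded and the preceding upper bound applies. Let $\kappa>0$ and $a=\min\{\kappa,1\}/2$. We claim that

$$|\bar U(\eta)-\bar U(0)|\le C+Ch^{-\kappa}(h|\eta|)^{1+a},\qquad|\eta|\le\pi/h.\tag{10}$$

Given (10), the function $g=\bar U-\bar U(0)$ satisfies $|g(\eta)|\le Cv(1+|\eta|)$ and $\int_2^{\pi/h}|g|\eta^{-2}d\eta\le Cv$. By (9), the integral of $(H_2\bar U)^2$ over $\mathbb T\cap[-\varrho;\varrho]^2$ is at most $C\varrho^4v^2$. Summing over shells bounds the third term by $Cv^2$.

It remains to verify (10). For $|\eta|\ge1/h$ it follows from $U\le Ch^{-\kappa}$. So let $|\xi_2|\le1/h$ and, by symmetry, $0<\xi_1\le\pi/h$. Then $\|\xi\|\le4/h$, while $\|\xi^k\|\ge5/h$ unless $k$ is $(0,0)$ or $(-1,0)$. For all other $k$, the lower bound on $\ell$ gives

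$$f_\theta(\xi^k)/f_\theta(\xi)\le(h\|\xi^k\|/4)^{-ch^{-\kappa}}.$$

The sum of these ratios, weighted by $\langle\xi^k\rangle^\kappa$, is at most $Ch^{-\kappa}(5/4)^{-ch^{-\kappa}}\le C$. Deleting those terms from both sums in (1) therefore changes $U$ by at most $C$. What remains is

$$U^\circ=1+\ell(\alpha r)+\frac{\ell(\alpha r')-\ell(\alpha r)}{1+e^{\lambda}},\qquad\lambda=\int_r^{r'}\frac{\ell(\alpha\omega)}{\omega}\,d\omega,$$

where $r=\|\xi\|\le r'=\|\xi^{(-1,0)}\|\le C/h$.

The assumptions on $\ell$ give

$$|\ell(\alpha r')-\ell(\alpha r)|\le C\int_r^{r'}(1+\omega)^{\kappa-1}d\omega\le C(1+\lambda).$$

Since $\ell(0)=0$, they also give $\ell(\alpha\omega)/\omega\le C(1+\omega)^{\kappa-1}$. As $(1+\lambda)e^{-\lambda}\le1$, differentiation yields

$$\Big|\frac{\partial U^\circ}{\partial\xi_2}\Big|\le C\,\frac{|\xi_2|}{r}\big((1+r)^{\kappa-1}+(1+r')^{\kappa-1}\big).$$

Here $|\xi_2|/r\le(|\xi_2|/\xi_1)^a$. The last factor is at most $2\xi_1^{\kappa-1}$ if $\kappa<1$, and at most $Ch^{1-\kappa}$ if $\kappa\ge1$. In both cases the mean of the bound over $0<\xi_1\le\pi/h$ is at most $Ch^{1-\kappa}(h|\xi_2|)^a$. Integration over $\xi_2$ proves (10). $\square$

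*Proof of Theorem 2.* Fix $h$ and let $v=v_\kappa(h)$. We check the conditions of Proposition 1 for large $m$, with $c_1$ and $C_1$ independent of $h$. Condition 1 follows from Lemmas 3 and 4 and compactness of $\Theta$.

If $\theta_m\ne\theta_m'$ both tend to $\theta$, Lemma 3 implies that

$$|Q(\theta_m)-Q(\theta_m')|/|\theta_m-\theta_m'|\to V(\theta).$$

By compactness and Lemma 4, there is a $\Delta_h>0$ such that $|Q(\theta)-Q(\theta')|\ge cv|\theta-\theta'|$ when $|\theta-\theta'|\le\Delta_h$ and $m$ is large. For $|\theta-\theta'|>\Delta_h$, Lemma 1(ii) gives $|Q(\theta)-Q(\theta')|\ge c\Delta_h$. This exceeds $(v/L)^{1/2}$ for large $m$, and also $v\le L$ for large $m$. So condition 2 holds.

Triangular truncation satisfies $\|\Phi(A)\|\le C\|A\|\log n$ for $n\times n$ matrices with $n\ge2$ (Kwapień and Pełczyński, 1970). By the formula for $\dot Q$, it follows that $\|Q(\theta)-Q(\theta')\|\le C_h|\theta-\theta'|\log n$, with $C_h$ independent of $m$. Together with Lemma 1(ii), this gives condition 3 for large $m$. $\square$

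### A.5 Proof of Theorem 3

Let $m\ge h^{-2}$ and $v=1/h$, so that $v\le L$. We verify the conditions of Proposition 1 directly.

Put $\tau=2h^2/\alpha^2\le1$, $r=e^{-\tau}$ and $(r)_k=\prod_{j=1}^k(1-r^j)$. Then $R=R_1\otimes R_1$, where $R_1$ has entries $r^{(i-j)^2/2}$, $0\le i,j<m$. So $Q=B\otimes B$, where $B$ is the Cholesky factor of $R_1$. This factor has a closed form (cf. Pasupathy and Damodar, 1992):

$$B_{ij}=r^{(i-j)^2/2}\,\frac{(r)_i}{(r)_{i-j}\,(r)_j^{1/2}},\qquad0\le j\le i.$$

The relation $BB^{\mathrm T}=R_1$ is equivalent to the $q$-binomial identity

$$r^{-ik}=\sum_{j\le\min\{i,k\}}r^{j^2-(i+k)j}\frac{(r)_i(r)_k}{(r)_j(r)_{i-j}(r)_{k-j}}.$$

This is Newton's interpolation formula for $x^i$ at the nodes $1,r^{-1},r^{-2},\dots$, evaluated at $x=r^{-k}$.

Fix a row $B_i$. The numbers $w(k)=B_{i,i-k}^2$, $0\le k\le i$, form a probability distribution. For $0\le k<i$,

$$\lambda(k):=\log\frac{w(k+1)}{w(k)}=\log\frac{r^{2k+1}(1-r^{i-k})}{(1-r^{k+1})^2}.\tag{11}$$

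It follows that $\lambda(k+1)-\lambda(k)\le-2\tau$.

Let $\chi(x)=x/(e^x-1)$, which satisfies $\max\{0,1-x/2\}\le\chi(x)\le1$ for $x>0$. Since $\dot\tau=-2\tau$,

$$\dot\lambda(k)=2\tau(2k+1)-2\chi(\tau(i-k))+4\chi(\tau(k+1)),$$

and hence

$$2\le\dot\lambda(k)\le4+2\tau(2k+1).\tag{12}$$

*Condition 1.* Let $k_0$ be a mode of $w$. If $k_0\ge1$, then $\lambda(k_0-1)\ge0$ gives $r^{k_0-1/2}\ge1-r^{k_0}$. So $\tau k_0\le C$ in all cases.

The two sequences $w(k_0\pm j)e^{\tau j(j-1)}$, $j\ge0$, are non-increasing. On either side of the mode, the distribution of $|k-k_0|$ is therefore stochastically smaller than the distribution proportional to $e^{-\tau j(j-1)}$. Thus $\sum_kw(k)(k-k_0)^4\le C\tau^{-2}$.

The score $S(k)=\dot w(k)/w(k)$ has mean zero and increments $\dot\lambda(k)$. By (12),

$$|S(k)-S(k_0)|\le C\big(|k-k_0|+\tau(k-k_0)^2\big).$$

Consequently

$$4\|\dot B_i\|^2=\sum_kw(k)S(k)^2\le\sum_kw(k)\big(S(k)-S(k_0)\big)^2\le C/\tau.$$

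The rows of $B$ have length one, so every row of $\dot Q$ has length at most $C/h$.

*Condition 2.* Let $i\ge(m-1)/2$, so that $\tau i\ge c$. We first show that $\max_kw(k)\le Ch$.

If $k_0<i/2$, then $\lambda(k_0)\le0$ gives $(1-r^{k_0+1})^2\ge r^{2k_0+1}(1-r^{i/2})\ge c$. So $\tau k_0\ge c$ for small $h$, and this is immediate if $k_0\ge i/2$. Next, $\lambda(k_0-1)\ge0$ gives $1-r^{i-k_0+1}\ge(1-r^{k_0})^2\ge c$. So also $\tau(i-k_0)\ge c$ for small $h$.

By (11), the increments of $\lambda$ are then at most $C\tau$ in absolute value for $k_0-1\le k\le k_0+\tau^{-1/2}$. Hence $w(k_0+j)\ge cw(k_0)$ for $0\le j\le\tau^{-1/2}$. Summing over $j$ gives $w(k_0)\le C\sqrt\tau\le Ch$.

Let primes denote values at $\theta'=\theta+\Delta$, where $\Delta\ne0$. By (12), $\log(w'(k)/w(k))$ is monotone in $k$, with increments at least $2|\Delta|$ in absolute value. For $\eta>0$, its absolute value is thus less than $\eta|\Delta|/h$ for at most $\eta/h+1$ values of $k$. These values have $w$-probability at most $C(\eta+h)$, which is at most $1/2$ for a small fixed $\eta$. Therefore

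$$\|B_i-B_i'\|^2=\sum_kw(k)\Big(1-\sqrt{w'(k)/w(k)}\Big)^2\ge c\min\{1,\Delta^2/h^2\}.$$

For every $i$ let $b_i\in[0;1]$ be the inner product of $B_i$ and $B_i'$. Then

$$n|Q-Q'|^2=2\sum_{i,j}(1-b_ib_j)\ge m\sum_i\|B_i-B_i'\|^2\ge cn\min\{1,v^2\Delta^2\}.\tag{13}$$

Since $v\le L$, condition 2 follows.

*Condition 3.* We have $Q-Q'=(B-B')\otimes B+B'\otimes(B-B')$ and $\|B\|^2=\|R_1\|\le C/h$. By (13),

$$\|Q-Q'\|^2\le\frac Ch\sum_i\|B_i-B_i'\|^2\le\frac CL\,n|Q-Q'|^2.$$

As $L\ge1/h$, condition 3 holds for small $h$.

Proposition 1 now gives the bounds of order $h^{-2}$ for all $m\ge h^{-2}$. If $h=m^{-1/2}$, then $h^{-2}=\sqrt n$, and Theorem 1 applies with $M=O(m)$. $\square$
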